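# The price of arresting aging in finite-dimensional networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much repair stops an interdependent system from aging? We study this question for the stochastic threshold model of Sun, Michaels and Mahadevan, with repair rates that are fixed in advance but may vary across nodes and time. Let $f$ be the failure rate and $I<1/2$ the interdependence. On networks of polynomial growth with no small irreparable set, the least long-run cost per node of holding the mean vitality at $\phi$ tends, as the minimum degree grows, to
$$\frac{f\phi}{1-\max(\phi,I)}.$$
For $\phi<I$ the lower bound assumes equal degrees. The optimum is approached by walled compartments and a hierarchy of brief overhauls of unrestricted peak rate. For $I>1/2$, no bounded budget arrests aging on networks of polynomial growth. On long-range lattices in two or more dimensions, bounded rates suffice for $I<1/2$, but spatially uniform repair costs $2(1-I)/(1-2I)$ times the optimum at $\phi=I$.

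---

A system whose parts rely on one another can age even if the parts do not. Random failures erode the support of the survivors until a cascade destroys them all [1]. Sun, Michaels and Mahadevan [2] asked how repair should be scheduled to resist this process at least cost. They optimized a mean-field equation over a single rate shared by all nodes, and their simulations showed little dependence on topology. They left spatial organization and fluctuations open.

Related failure–recovery models have been studied by simulation and mean-field theory, with attention to optimal repair [3] and spatial embedding [4]. The closest rigorous results concern uncontrolled dynamics. Toom showed that a translation-invariant monotone automaton on $\mathbb Z^d$ withstands weak noise exactly when it erases finite damage [5,6]. In long-range threshold models, a flat interface deprives a node of half its neighbors, which shifts the critical density by a factor of two [7,8]. These results do not determine the cost of maintenance when repair can be allocated freely.

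Here we determine that cost, in the limit of large degree, for the stochastic process itself on finite-dimensional networks. No symmetry is assumed. Topology decides whether aging can be arrested and which protocols succeed, but under the hypotheses below it drops out of the optimal cost. The construction adapts cohesive sets [9], a weighted energy argument from majority dynamics [10], sparse covers [11] and multiscale error correction [12]. The longer proofs are in the Supplementary Information (SI).

## Stochastic model of aging and repair

### Dynamics and cost

Let $G$ be a finite graph with node set $V$, size $N$ and minimum degree $z\ge2$. Fix $I\in(0,1)$. A set *supports* a node $v$ if it contains at least $I\deg(v)$ neighbors of $v$. A set is *self-supporting* if it supports all its own nodes. Unions preserve this property, so every set $S$ has a largest self-supporting subset, $\operatorname{core}(S)$.

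We use the continuous-time form of the model in [2], with instantaneous cascades. Each node $v$ receives independent Poisson *failure marks* at rate $f$ and *repair marks* at rate $r_v(t)$. The set of working nodes starts at $X_0=V$ and changes by
$$X\to\operatorname{core}(X\setminus\{v\})\quad\text{at a failure mark},\qquad X\to\operatorname{core}(X\cup\{v\})\quad\text{at a repair mark}.$$
Thus a repair succeeds only at a supported node, and extra repair marks can only enlarge $X_t$. We choose time units with $f=1$.

A *protocol* is a family of deterministic, locally bounded rates $r_v(t)\ge0$. It is *uniform* if they do not depend on $v$. The mean vitality and the cost are
$$\Phi(t)=\frac{\mathbb E|X_t|}{N},\qquad \text{cost}=\frac1{NT}\sum_v\int_0^Tr_v(t)\,dt .$$
As in the control problem of [2], every attempt is charged and the target concerns $\Phi$. We do not impose the cutoff at vitality $0.1$ used in the simulations there. For $\phi\in(0,1)$, the *price* $c_G(\phi,T)$ is the infimum of the cost over protocols with $\Phi(t)\ge\phi$ for all $t\le T$.

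### Dimension and repairability

Write $B(v,\rho)$ for a ball in graph distance. For an integer $d\ge2$, say that $G$ has *dimension at most $d$* if
$$|B(v,\rho)|\le(z\rho)^d\qquad\text{for all }v\text{ and all }\rho\ge1.$$

A nonempty set is *irreparable* if its complement supports none of its nodes. Once all its nodes are down together, they stay down. We call $G$ *$L$-repairable* if no ball of radius $L$ contains an irreparable set.

For example, let $\Lambda(n,R)$ be the torus $(\mathbb Z/n\mathbb Z)^d$ with edges between nodes at Euclidean distance at most the integer $R$. It has dimension at most $d$. In a set that does not wrap around the torus, the lexicographically largest node has at least half its neighbors outside. Hence for $I\le1/2$ this lattice is $L$-repairable whenever $n>2(L+1)R$.

## Optimal control of the stochastic network

### A lower bound on the cost

Put
$$u=\max(\phi,I),\qquad c_*(\phi)=\frac{\phi}{1-u}.$$

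**Theorem 1.** *Let $I\le1/2$, and let $G$ be any network, assumed regular if $\phi<I$. If the time average of $\Phi$ on $[0,T]$ is at least $\phi$, then*
$$\text{cost}\ \ge\ c_*(\phi)-\frac{3}{(1-u)^2T}.$$

*Proof.* Let $Y_t$ consist of the nodes that have no mark yet or whose latest mark is a repair. Then $X_t\subseteq Y_t$, and nodes belong to $Y_t$ independently, with probabilities $p_v(t)$.

Let $\pi_v(t)$ be the probability that the latest mark of $v$ exists and is a repair. Then $0\le p_v-\pi_v\le e^{-t}$, $\pi_v(0)=0$ and $\dot\pi_v=-\pi_v+r_v(1-\pi_v)$. Solve for $r_v$, integrate, and discard the nonnegative term $-\log(1-\pi_v(T))$. This gives
$$\text{cost}\ge\Big\langle\frac{\pi}{1-\pi}\Big\rangle,\tag{1}$$
where brackets average over nodes and time. Also $\langle\pi\rangle\ge\phi-1/T$. For $\phi\ge I$, the tangent to $\pi/(1-\pi)$ at $\phi$ finishes the proof.

Suppose $\phi<I$. Counting working neighbors of working nodes gives
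$$Iz\,\mathbb E|X_t|\le\sum_v\sum_{x\sim v}p_vp_x\le z\sum_vp_v^2 ,$$
so $\langle\pi^2\rangle\ge I\phi-2/T$. Now average the identity
$$(1-I)^2\frac{\pi}{1-\pi}=(1-2I)\pi+\pi^2+\frac{\pi(\pi-I)^2}{1-\pi}.\tag{2}$$
Since $1-2I\ge0$, the right side averages to at least $(1-I)\phi-3/T$. ∎

The last term in (2) shows what a nearly optimal protocol must do when $\phi<I$. At most times, most nodes must be either abandoned or held near the collapse threshold $I$.

### A protocol that attains the bound

**Theorem 2.** *Fix $d\ge2$, $I<1/2$ and $\phi\in(0,1)$. There are $\beta=\beta(d)>0$ and constants $C,z_0$, depending only on $d,I,\phi$, with the following property. Suppose $G$ has dimension at most $d$ and minimum degree $z\ge z_0$, and is $L$-repairable with $L\ge z^{8d}$. Then some protocol keeps $\Phi(t)\ge\phi$ for all $t\le\exp(L^\beta)$ and costs at most $c_*(\phi)+C\sqrt{(\log z)/z}$ on every interval $[0,T]$.*

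*Consequently, if $G$ is regular or $\phi\ge I$,*
$$\left|c_G(\phi,T)-\frac{\phi}{1-\max(\phi,I)}\right|\le C\sqrt{\frac{\log z}{z}}\qquad\text{for }z\le T\le\exp(L^\beta).\tag{3}$$

There is no upper bound on $N$. At fixed degree, a large network suffers local collapses continually, so the protocol must contain and reverse them. It has three parts (SI Secs. S1–S3).

1. **Compartments.** The network is cut into cells. A fraction $\phi/u$ of it is held just above vitality $u$.
2. **Walls.** At most a fraction $1/z$ of the nodes is repaired faster, so that a cell can survive the death of its surroundings.
3. **Overhauls.** Regions are repaired node by node, in an order that supplies each node with support. Each level of overhaul covers larger regions and occurs half as often as the one below.

The last two parts cost only $O((\log z)/z)$. For $\phi\ge I$, the limiting price is that of independent components.

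### Phase diagram

The undiscounted objective of [2] amounts to maximizing time-averaged vitality minus $\alpha$ times cost, with $\alpha>0$. Consider regular networks and horizons as in (3). By Theorems 1 and 2, the optimum tends as $z\to\infty$ to $\sup_\phi[\phi-\alpha c_*(\phi)]$. Restoring $f$ gives three phases.

| Relative cost of repair | Optimal vitality | Payoff |
|---|---|---|
| $\alpha f\le(1-I)^2$ | $1-\sqrt{\alpha f}$ | $(1-\sqrt{\alpha f})^2$ |
| $(1-I)^2<\alpha f<1-I$ | $I$ | $I\,[1-\alpha f/(1-I)]$ |
| $\alpha f>1-I$ | $0$ | $0$ |

Throughout the middle phase, it is optimal to hold the system at the edge of collapse.

### Limits to longevity

Whether aging can be arrested at all can be decided without taking the degree large (SI Sec. S4).

**Theorem 3.** *Let $G$ have dimension at most $d$ and minimum degree $z\ge2$, and let $\phi\in(0,1)$.*

*(a) There are $C,L_0$, depending only on $d,z,\phi$, such that if $I\le1/2$ and $G$ is $L$-repairable with $L\ge L_0$, then $c_G(\phi,T)\le C$ for all $T\le\exp(L^\beta)/C$.*

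*(b) Suppose every node $v$ lies in an irreparable subset of $B(v,\ell)$, where $\ell\ge1$. A protocol of cost $c$ on $[0,T]$ can have $\Phi(T)\ge\phi$ only if*
$$T\le4\log(2/\phi)\,\exp\!\big[(z\ell)^d(1+8c/\phi)\big].$$

*(c) If $I>1/2$, the hypothesis of (b) holds with $\ell$ depending only on $d,z,I$.*

On a vertex-transitive network, one irreparable set can be moved to cover any node. So for a sequence of such networks of fixed degree and dimension, a bounded budget buys a diverging lifespan if and only if the radius of the smallest irreparable set diverges.

### Uniform repair and bounded rates

When $z\gg\log(NT)$, Lemma 4 below, applied to all of $V$, shows that a constant uniform rate approaches $c_*(\phi)$ for $\phi\ge I$ on any graph. This agrees with the insensitivity to topology reported in [2]. Large spatial networks behave differently.

Call a protocol *capped* if all its rates are at most $r_{\max}$, and put $p_{\max}=r_{\max}/(1+r_{\max})$.

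**Theorem 4.** *Consider $\Lambda(n,R)$ with $d\ge2$, and let $\phi\in(0,1)$.*

*(a) If $p_{\max}<2I$ and $R$ is large, there is a time $T$ such that, for all large $n$, every capped protocol has $\Phi(T)<\phi$.*

*(b) Suppose $p_{\max}>u_2:=\max(\phi,2I)$. Take $n\to\infty$, then $T\to\infty$, then $R\to\infty$, using upper or lower inner limits. The price over capped protocols tends to $c_*(\phi)$. The price over capped uniform protocols tends to $u_2/(1-u_2)$.*

At $\phi=I$ the ratio of these prices is $2(1-I)/(1-2I)$. It equals $6$ at $I=0.4$ and diverges as $I\to1/2$.

Beyond lattices, no cap that depends only on $d,z,I,\phi$ could be imposed in Theorem 2.

**Theorem 5.** *Let $I=1/4$ and let $s$ be a positive multiple of $4$. For every $r_{\max}$ and $\phi\in(0,1)$ there is a time $T$ with the following property. For every $L$, some $L$-repairable network of dimension at most $2$ and minimum degree $7s/2-1$ has $\Phi(T)<\phi$ under every capped protocol.*

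These two theorems are proved in SI Secs. S5 and S6.

## Discussion

Two separate features limit the longevity of a finite-dimensional network. Irreparable sets impose a limit that no bounded budget removes, and they are unavoidable when $I>1/2$. Cascades make uniform repair expensive, but for $I<1/2$ and large degree, walls and overhauls neutralize them at negligible cost. Where and when repair is applied can therefore matter by an arbitrarily large factor.

Our results concern mean vitality and Poisson repair attempts at rates fixed in advance. Inspection of individual nodes would change the cost accounting. The exact price at fixed degree or at $I=1/2$ remains open, as do the price for $\phi<I$ with unequal degrees and the best exponent $\beta$.

## Supplementary Information

### S1. Shelters, covers and sweeps

A working self-supporting set keeps working until one of its own nodes receives a failure mark, whatever happens elsewhere. A *shelter* of $v$ is a self-supporting set containing $v$. The first lemma produces shelters by the method of [10].

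**Lemma 1.** *Let $G$ have dimension at most $d$, let $0<q<1/2$, and let the integer $w\ge1$ satisfy $(2q)^w(z(w+1))^{2d}<1/2-q$. Then every $v$ lies in a set $K_v\subseteq B(v,w)$ in which each node $x$ has at least $q\deg(x)$ neighbors.*

*Proof.* Give an edge weight $(2q)^j$ if its nearer endpoint is at distance $j$ from $v$. Start with $B(v,w)$. The edges leaving it have total weight less than $1/2-q$.

Repeatedly delete any node $x$ with fewer than $q\deg(x)$ neighbors in the current set. If $x$ is at distance $j$, its edges have weights between $(2q)^j$ and $(2q)^{j-1}$. Its deletion lowers the weight of the leaving edges by at least
$$\deg(x)\big[(1-q)(2q)^j-q(2q)^{j-1}\big]=\deg(x)(\tfrac12-q)(2q)^j .$$
Deleting $v$ would make that weight negative. Take $K_v$ to be the final set. ∎

The next lemma is the construction of Awerbuch and Peleg [11], with local volume in place of $N$.

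**Lemma 2.** *Let $\rho,J\ge1$ be integers, and let $\lambda>1$ satisfy $\lambda^J>\max_v|B(v,(2J+1)\rho)|$. There are sets $Z_i$, each inside a ball of radius $(2J+1)\rho$, such that every ball of radius $\rho$ lies in some $Z_i$ and $\sum_i|Z_i|\le\lambda N$.*

*Proof.* List all balls of radius $\rho$. Pick one, $U_0$, and let $U_{j+1}$ be the union of the listed balls that meet $U_j$. Then $U_j$ lies in a ball of radius $(2j+1)\rho$, so $|U_{j+1}|\le\lambda|U_j|$ for some $j<J$. Output $U_{j+1}$, remove from the list all balls meeting $U_j$, and repeat. The sets $U_j$ selected in different rounds are disjoint, which gives the bound. ∎

Suppose $Z$ contains no irreparable set. Removing one node at a time, order it as $v_1,\dots,v_\nu$ so that $V\setminus\{v_i,\dots,v_\nu\}$ supports $v_i$. A *sweep of $Z$ with intensity $\mu$* divides a time window into $\nu$ slots and gives $v_i$ integrated rate $\mu$ in slot $i$. It is *complete* if each $v_i$ receives a repair mark in its slot. This fails with probability at most $|Z|e^{-\mu}$.

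**Lemma 3.** *Let $H$ be a self-supporting set that works at the start of a complete sweep of $Z$ and contains every neighbor of $Z$ outside $Z$. If $H\cup Z$ receives no failure mark during the sweep, all of $Z$ works at its end.*

*Proof.* Each set $H\cup\{v_1,\dots,v_i\}$ is self-supporting. By induction it works from the end of slot $i$ onward. ∎

Finally, fix a starting time and give every node a fictitious repair mark at that time. For $\tau\in(0,\infty]$, let $Y^\tau_t$ be the set of nodes whose latest mark is a repair of age less than $\tau$. Nodes belong to it independently. If $r_v\ge r$ during the last $\tau$ time units, or since the start if that is shorter, then
$$\mathbb P(v\in Y_t^\tau)\ge\frac r{1+r}-e^{-\tau}.\tag{4}$$

**Lemma 4.** *Fix $K\subseteq V$, $\tau\in(1,\infty]$, $0<\delta\le1-I$ and a time interval of length $T'$.*

*(a) If $K\cap Y_t^\tau$ supports every node of $K$ throughout the interval and is initially contained in $X_t$, it remains contained in $X_t$.*

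*(b) Suppose that at each time the expected number of neighbors of $v$ in $K\cap Y_t^{\tau-1}$ is at least $(I+\delta)\deg(v)$. Then $K\cap Y_t^\tau$ supports $v$ throughout, except with probability $(2T'/\delta+1)e^{-\delta^2z/2}$.*

*Proof.* (a) The set $K\cap Y^\tau_t$ is self-supporting. It gains a node only at a repair mark of that node, and it excludes any node that has just received a failure mark. Induct over the marks, using maximality of the core.

(b) Cut the interval into pieces of length at most $\delta/2$. For each piece, count the neighbors that are in $K\cap Y^{\tau-1}$ at its start and receive no failure mark during it. They stay in $Y^\tau$ throughout the piece, and their expected number is at least $(I+\delta/2)\deg(v)$. Apply Hoeffding's inequality and sum over the pieces. ∎

### S2. The hierarchy of overhauls

A *schedule* is a protocol of finite duration. Call it *$(\rho,\varepsilon)$-reliable* if every node $v$ has a *good event* with these properties:

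- It has probability at least $1-\varepsilon$.
- It depends only on the marks in $B(v,\rho)$ during the schedule.
- On this event, $v$ works at the end whenever all of $B(v,\rho)$ works at the start.

Fix an integer $J\ge2d$ so large that $A=16J+12$ satisfies $A^{2d/J}\le5/4$. Put $\beta=\log(3/2)/(2\log A)$.

**Proposition.** *Let $G$ have dimension at most $d$. Let $\rho_0\ge z$ be an integer and let $a\ge20d\log(A\rho_0)$. Suppose that $G$ is $L$-repairable with $L\ge\rho_0^2$, that each $v$ has a shelter in $B(v,\rho_0)$, and that the schedule $S_0$ is $(\rho_0,e^{-a})$-reliable. Then $S_0$ can be repeated, with overhauls of duration at most $e^{-2a}$ inserted between copies, so that:*

*(i) the overhauls preceding copy $n+1$ have total integrated rate at most $30a\rho_0nN$;*

*(ii) at the start of any copy or overhaul preceded by at most $\exp(L^\beta)$ copies, any given ball $B(v,\rho_0)$ works entirely with probability at least $1-2e^{-a/2}$.*

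*Proof.* Set
$$\rho_k=A^k\rho_0,\qquad \varepsilon_k=e^{-a(3/2)^k},\qquad g_k=\rho_k^{2d}.$$
Balls of radius $\rho\ge z$ have at most $\rho^{2d}$ nodes. Since $k+1\le2(3/2)^k$, the choice of $a$ gives
$$6g_{k+1}^2\le\varepsilon_k^{-1/2}.\tag{5}$$
Let $k_*$ be the largest $k$ with $\rho_k\le L$.

*Construction.* For $k<k_*$, apply Lemma 2 with radius $4\rho_k$ and $\lambda=g_{k+1}^{1/J}\le\rho_0(5/4)^{k+1}$. The resulting sets lie in balls of radius $4(2J+1)\rho_k<\rho_{k+1}\le L$, so they can be swept. The overhaul $O_{k+1}$ sweeps them all simultaneously, adding rates where they overlap. Its duration is $\varepsilon_{k+1}^2$ and its intensity is $2a(3/2)^{k+1}$. Define by concatenation
$$S_{k+1}=S_k\,S_k\,O_{k+1}.$$
The protocol repeats $S_{k_*}$.

Before copy $n+1$ of $S_0$, the overhaul $O_k$ occurs at most $n/2^k$ times. The total integrated rate is therefore at most $2a\rho_0nN\sum_{k\ge1}(15/16)^k$. This proves (i).

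*Reliability.* We show by induction that $S_k$ is $(\rho_k,\varepsilon_k)$-reliable. Write $\rho=\rho_k$ and fix $v$. Call a node *bad* if its good event fails in either copy of $S_k$ within $S_{k+1}$. For each $x\in B(v,2\rho)$, fix a set $Z(x)\supseteq B(x,4\rho)$ swept by $O_{k+1}$. It contains $v$, so it lies in $B(v,(A-4)\rho)$.

The good event of $v$ for $S_{k+1}$ is that:

1. any two bad nodes of $B(v,(A-1)\rho)$ are within distance $2\rho$;
2. $B(v,A\rho)$ receives no failure mark during $O_{k+1}$;
3. the sweeps of all the sets $Z(x)$ are complete.

It depends only on marks in $B(v,A\rho)$. Nodes more than $2\rho$ apart are bad independently. By (5), the event fails with probability at most
$$4g_{k+1}^2\varepsilon_k^2+g_{k+1}\varepsilon_{k+1}^2+g_{k+1}^2\varepsilon_{k+1}^2\le\varepsilon_k^{3/2}=\varepsilon_{k+1}.$$

Suppose the event holds and $B(v,A\rho)$ works initially. Applying reliability twice, a node $y\in B(v,(A-2)\rho)$ works just before $O_{k+1}$ unless $B(y,\rho)$ contains a bad node.

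If $B(v,2\rho)$ contains no bad node, the shelter of $v$ works at that time, and it survives the overhaul. Otherwise pick a bad $x\in B(v,2\rho)$. All failed nodes of $B(v,(A-2)\rho)$ then lie in $B(x,3\rho)$. The shelters of the outside neighbors of $Z(x)$ avoid $B(x,3\rho)$ and lie in $B(v,(A-2)\rho)$, so they work. Lemma 3, with $H$ their union, restores $Z(x)$ and hence $v$.

*Proof of (ii).* At the time in question, the past consists of $j\le\exp(L^\beta)$ copies of $S_{k_*}$, followed by at most two copies of each of $S_{k_*-1},\dots,S_0$, in that order. Work backward, using $\rho_0+2\sum_{i<k}\rho_i\le\rho_k$. The ball $B(v,\rho_0)$ works provided that all good events hold:

- within distance $\rho_{k+1}$ of $v$, in each of these copies of $S_k$ with $k<k_*$;
- within distance $j\rho_{k_*}$ of $v$, in each copy of $S_{k_*}$.

By (5), this fails with probability at most
$$2\sum_{k\ge0}\varepsilon_k^{3/4}+j^{2d+1}\varepsilon_{k_*}^{3/4}.$$
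Since $A^{k_*+1}>L/\rho_0\ge\sqrt L$, we have $(3/2)^{k_*}\ge\frac23L^\beta$. As $a>100d$, it follows that $j^{2d+1}\le\varepsilon_{k_*}^{-1/4}$, and each of the two terms is at most $e^{-a/2}$. ∎

### S3. Proof of Theorem 2

Take $z$ large in terms of $d,I,\phi$. Fix $q\in(I,1/2)$ and $p_W\in(\max(u,I/q),1)$. Put
$$\rho_0=z^4,\qquad a=20d\log(A\rho_0),\qquad \delta=2\sqrt{a/z}.$$
Lemma 1 with $w=z$ gives shelters $K_v\subseteq B(v,z)$.

*Cells and walls.* Apply Lemma 2 with $z+1$, $z^2$ and $1+1/z$ in the roles of $\rho$, $J$ and $\lambda$. This is allowed because $2^z>(4z^4)^d$. Assign each $v$ to a set $Z_i\supseteq B(v,z+1)$. The nodes assigned to one set form a *cell*, which lies in a ball of radius $4z^3$.

Let $\partial$ be the set of nodes with a neighbor in another cell, and let $W=\bigcup_{v\in\partial}K_v$. A node of $W$ is within distance $z+1$ of two different cells, so it lies in at least two sets $Z_i$. Every node lies in at least one. Hence $|W|\le N/z$.

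Each connected component of $G$ is irreparable, so $N>L\ge z^{8d}$. Thus every cell has at most $(4z^4)^d\le N/z$ nodes. Choose a collection of *active* cells of total size between $(\phi/u)N$ and $(\phi/u+1/z)N$.

*The schedule $S_0$.* Its first stage lasts $z^5$ time units and uses constant rates:
$$\frac{r_v}{1+r_v}=\begin{cases}p_W,&v\in W,\\ u+\delta,&v\notin W\text{ in an active cell},\\ 0,&\text{otherwise.}\end{cases}$$
Its second stage lasts $e^{-2a}$. In the first half of this stage, every node of $\partial$ receives integrated rate $2a$. In the second half, $P\setminus\partial$ is swept with intensity $2a$ for every cell $P$.

*Reliability.* For a cell $P$, let $K$ be the union of the shelters $K_x$ with $x\in P\cap\partial$, together with $P$ itself if $P$ is active. Then $P\cup K\subseteq B(v,\rho_0)$ for all $v\in P$. Start $Y=Y^\infty$ at the beginning of the schedule. All nodes of $P$ share the following good event:

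1. $K\cap Y_t$ supports every node of $K$ throughout the first stage;
2. in the second stage, $P\cup K$ receives no failure mark, every node of $P\cap\partial$ receives a repair mark in the first half, and the sweep of $P\setminus\partial$ is complete.

A node in one of these shelters has a fraction at least $q$ of its neighbors in that shelter, and $qp_W\ge I+\delta$. Any other node of $K$ has all its neighbors in the active cell $P$, and $u+\delta\ge I+\delta$. So (4) and Lemma 4(b) apply. Since $e^{-\delta^2z/2}=e^{-2a}$, the good event fails with probability at most
$$\rho_0^{2d}(2z^5/\delta+3)e^{-2a}\le e^{-a}.$$

Suppose the event holds and $K$ works initially. By Lemma 4(a), $K\cap Y_t$ works throughout the first stage. Its final value $H$ is self-supporting and supports every node of $P\cap\partial$. Hence $H$ works throughout the second stage, and the self-supporting set $H\cup(P\cap\partial)$ works from its midpoint. The latter contains all outside neighbors of $P\setminus\partial$, so Lemma 3 restores $P$. Thus $S_0$ is $(\rho_0,e^{-a})$-reliable, and the Proposition applies.

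*Vitality.* Let $v$ lie in an active cell and let $t\le\exp(L^\beta)$. If $t$ falls in a copy of $S_0$, the preceding paragraph and (ii) give
$$\mathbb P(v\in X_t)\ge u+\delta-2e^{-a/2}-e^{-a}\ge u .$$
If $t$ falls in an overhaul, the shelter of $v$ works with probability at least $1-2e^{-a/2}-\rho_0^{2d}e^{-2a}\ge u$. Summing over the active cells gives $\Phi(t)\ge\phi$.

*Cost.* At most $T/z^5$ first stages are completed by time $T$. By (i), the cost is at most
$$\Big(\frac\phi u+\frac1z\Big)\frac{u+\delta}{1-u-\delta}+\frac{p_W}{z(1-p_W)}+\frac{2a+30az^4}{z^5}=c_*(\phi)+O(\delta).$$
Together with Theorem 1, this gives (3). ∎

### S4. Proof of Theorem 3

(a) All degrees are at most $z^d$. Apply Lemma 1 with $q=1/2-1/(4z^d)$. By integrality, each node of $K_v$ has at least half its neighbors in $K_v$, so $K_v$ is a shelter. Take $\rho_0=\max(z,w)$ and $L_0=\rho_0^2$. Choose $a$ as in the Proposition, with also $3e^{-a/2}\le1-\phi$.

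Let $S_0$ do nothing for time $e^{-2a}$. During one copy or one overhaul, $B(v,\rho_0)$ receives a failure mark with probability at most $e^{-a}$. So $S_0$ is $(\rho_0,e^{-a})$-reliable. The Proposition gives $\Phi(t)\ge1-3e^{-a/2}$ for $t\le e^{-2a}\exp(L^\beta)$, at cost at most $30a\rho_0e^{2a}$.

(b) We may assume $T\ge2$. Let $D_v\ni v$ be the irreparable sets and put $m=(z\ell)^d$. Each has at most $m$ nodes, and each node lies in at most $m$ of them. By Markov's inequality, for all but a fraction $\phi/2$ of the nodes $v$, the integrated rate on $D_v\times[0,T]$ is at most $2mcT/\phi$.

For such a node, at least $T/4$ of the $\lfloor T\rfloor$ unit time intervals carry integrated rate at most $8mc/\phi$ on $D_v$. In each of these, independently, $D_v$ receives no repair mark and all its nodes receive failure marks with probability at least $e^{-m(1+8c/\phi)}$. This kills $v$ permanently. Therefore
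$$\Phi(T)\le\frac\phi2+\exp\Big(-\frac T4e^{-m(1+8c/\phi)}\Big),$$
which proves (b).

(c) Apply Lemma 1 with $1-I<q<1/2$. The sets $K_v$ are irreparable. ∎

### S5. Proof of Theorem 4

We use the following standard consequence of domination by product measures [13] and supercritical oriented percolation [14].

**(P)** Fix a dependence range and $\varepsilon>0$. Suppose the sites of the oriented square lattice are open with that range of dependence, each with probability sufficiently close to one. Then they dominate an independent configuration in which, with probability at least $1-\varepsilon$, the number of sites reached from a given site by open oriented paths of $k$ steps tends to infinity with $k$.

Each application involves a finite region, which embeds in the torus for large $n$. We also need a geometric fact.

**(G)** For each $\delta>0$ there is an integer $M\ge2$ such that, for large $R$ and any point $o$ with $|v-o|\ge MR$, at least $(1/2-\delta)z$ neighbors $x$ of $v$ satisfy $|x-o|\le|v-o|-R/M$.

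Indeed, let $e$ be the unit vector along $v-o$. Then $|x-o|\le|v-o|+(x-v)\cdot e+R/(2M)$, and a fraction $1/2-O(1/M+1/R)$ of the neighbors have $(x-v)\cdot e\le-2R/M$.

The next lemma is a lattice version of the droplet mechanism in [7,8].

**Lemma 5.** *Let $0<p<\min(1,2I)$ and $\varepsilon>0$. Let $Y$ contain each node independently with probability at most $p$. For large $R$, and then large $n$, $\mathbb P(0\in\operatorname{core}(Y))\le\varepsilon$.*

*Proof.* By monotonicity, take all the probabilities equal to $p$. Choose $p'\in(p,1)$ and $\delta>0$ with $p'(1/2+\delta)<I$. Obtain $Y$ by independently thinning a set $Y'$ of density $p'$.

Place centers on a planar square grid of spacing $MR$. Call a center $o$ *open* if every $v$ with $MR\le|v-o|\le2MR$ has fewer than $Iz$ neighbors $x\in Y'$ with $|x-o|\ge|v-o|$. These events have bounded dependence range. By (G) and Hoeffding's inequality, their probability tends to one with $R$.

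Call $o$ *empty* if the core has no node within distance $MR$ of it. If $o$ is open and empty, the core has no node within distance $2MR$, because the nearest one would be unsupported. The adjacent centers are then empty too.

By (P), with probability at least $1-\varepsilon/2$ an open path of any prescribed length starts at $0$. Conditional on $Y'$, the thinning deletes all nodes within distance $MR$ of a center with a fixed positive probability, independently for disjoint balls. On a long enough path this happens somewhere with probability at least $1-\varepsilon/2$. Emptiness then propagates along the path to $0$. ∎

*Part (a).* By monotonicity, take all rates equal to $r_{\max}$. The set $Y_t$ from Theorem 1 has density tending to $p_{\max}<\min(1,2I)$, and $X_t\subseteq\operatorname{core}(Y_t)$. Apply Lemma 5.

*Lower bounds in (b).* The first is Theorem 1. For the second, let a uniform protocol keep $\Phi\ge\phi$, and let $p(t)$ be the density of $Y_t$. Then $p(t)\ge\phi$. For any fixed $\delta>0$, Lemma 5 also gives $p(t)\ge2I-\delta$ once $R$ and $n$ are large. By (1) and convexity, the cost is at least $(u_2-\delta)/(1-u_2+\delta)-O(1/T)$.

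*Upper bounds in (b).* Choose a small $\delta>0$ with
$$u+2\delta\le p_{\max},\qquad(p_{\max}-\delta)(1/2-\delta)\ge I+\delta .$$
Take $M$ from (G) and $\tau>1$ with $e^{1-\tau}\le\delta$. Write $Y=Y^\tau$, started at time $0$.

Let $\ell>M$ be a large integer and put $m=\ell M$. For $x\in\mathbb Z^d$, let $Q_x$ be the half-open cube with center $\ell Rx$ and side $(\phi/u)^{1/d}\ell R$. Define
$$K_x^j=\{v:\operatorname{dist}(v,Q_x)\le(M+1)R+jR/M\},\qquad 0\le j\le m.$$
Then $K_x^m$ contains both $K_x^0$ and $K^0_{x+e_1}$. We place these sets in a fundamental domain of the torus. At fixed $T$, its boundary affects a vanishing fraction of them as $n\to\infty$.

Use rate $r_{\max}$ on all the shells $K_x^0\setminus Q_x$. On the remaining nodes of the cubes use the rate $r$ with $r/(1+r)=u+2\delta$, and use rate zero elsewhere. In the last $(m+1)\tau$ time units of each period of length $T_0$, raise every rate to $r_{\max}$. Taking $\delta$ small and then $\ell$, $T_0$ and $R$ large makes the cost at most $c_*(\phi)$ plus an arbitrarily small error.

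Call $x$ *open* in a period if:

1. $K_x^0\cap Y_t$ supports all of $K_x^0$ throughout the period;
2. for every $j<m$, $K_x^j\cap Y_t$ supports all of $K_x^{j+1}\setminus K_x^j$ during its last $m\tau$ time units.

A node within distance $MR$ of $Q_x$ has all its neighbors in $K_x^0$. By (G), every other node in these conditions has at least $(1/2-\delta)z$ eligible neighbors that have been repaired at rate $r_{\max}$ for the last $\tau$ time units, or since time $0$. So by (4) and Lemma 4(b), the probability of being open tends to one with $R$. The dependence range is bounded in space and time.

Suppose $x$ is open in a period ending at $t_1$, and $K_x^0\cap Y$ works at its start. We claim that $K_x^j\cap Y_t$ works for $t_1-(m-j)\tau\le t\le t_1$. For $j=0$ this follows from Lemma 4(a). Assume it for $j$, and take $v\in(K_x^{j+1}\setminus K_x^j)\cap Y_t$ with $t\ge t_1-(m-j-1)\tau$. Its latest mark is a repair made after time $t_1-(m-j)\tau$, and working nodes have supported it ever since. By maximality of the core it works, which proves the claim.

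Thus $K_x^0\cap Y$ and $K_{x+e_1}^0\cap Y$ both work at the start of the next period. Apply (P) backward in time. For large $R$, chosen independently of $T$, the set $K_x^0\cap Y_t$ works at any given time with probability at least $1-\delta/2$. Each node of $Q_x$ then works with probability at least $u+\delta/2$, so $\Phi(t)\ge\phi$ for large $R$ and $n$.

Finally, this construction applies with any cap $r'$ satisfying $r'/(1+r')>u_2$. By monotonicity, the constant uniform rate $r'$ also keeps $\Phi\ge\phi$. This gives the uniform upper bound. ∎

### S6. Proof of Theorem 5

*The network.* Let $m$ be a large even square. Take *units* indexed by $\mathbb Z/n\mathbb Z$, with $n$ a large multiple of $m$. Each unit is a clique of $s$ *inputs* and $2s$ *outputs*. The *parents* of unit $i$ are $i-1$ and $i-m$. Join the inputs of each unit to the outputs of each parent by a bipartite graph in which inputs have degree $s/2$ and outputs have degree $s/4$.

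Inputs then have degree $4s-1$, and outputs have degree $z=7s/2-1$. Hence $s$ neighbors support any node, and $s/2$ neighbors support none. Balls of radius $\rho$ have at most $3s(2\rho+1)^2\le(z\rho)^2$ nodes.

Let $n>(2L+1)m$, and let $D$ be a nonempty subset of a ball of radius $L$. Consider the first unit that meets $D$. If $D$ contains one of its inputs, the parents support that input from outside $D$. Otherwise its inputs support one of its outputs in $D$. So the network is $L$-repairable.

Call a unit *dead* if all its nodes are down. A dead unit stays dead as long as either parent is dead, since each of its nodes then has at most $s/2$ working neighbors.

*Damage outruns repair.* By monotonicity, take all rates equal to $r_{\max}$. Say that a unit is *wiped out* in a unit time interval if it receives no repair mark and each of its nodes receives a failure mark. This has a positive probability that does not depend on $m$.

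Divide the time after $1$ into windows of length $\sqrt m$. Call a multiple $b$ of $m/2$ *open* in a window if:

1. the window contains no time-ordered sequence of repair marks in the units $b,b+1,\dots,b+m/2$;
2. every unit in $(b+2m,b+3m]$ is wiped out in one of the window's unit intervals.

The first condition fails with the probability that a Poisson variable of mean $3sr_{\max}\sqrt m$ exceeds $m/2$. The second fails with probability at most $me^{-c\sqrt m}$ for some $c>0$. Both probabilities tend to zero with $m$, and the dependence range is bounded.

Suppose $b$ is open and the block of units $[b,b+2m]$ is dead at the start of the window. These units can first revive only in increasing order, so $[b+m/2,b+2m]$ stays dead. Each unit in $(b+2m,b+3m]$ has a parent in that range, so it stays dead once wiped out. The blocks starting at $b+m/2$ and $b+m$ are therefore dead at the end of the window.

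Fix $m$ so that (P) holds with $\varepsilon=\phi/2$, and trace open paths backward from any block at time $T=1+k\sqrt m$. Each block reached at time $1$ was entirely wiped out during $[0,1]$ with a fixed positive probability. These events are independent of the paths, and independent for disjoint blocks. For large $k$, chosen independently of $n$, the given block is therefore dead at time $T$ with probability greater than $1-\phi$. Hence $\Phi(T)<\phi$ for all large $n$. ∎
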